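# Testing Preferential Domains with One Random Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Nath, and Shakya showed that a sample whose size does not depend on the number of agents can tell whether a preference profile is close to a given domain or far from it. We prove their theorem by applying the Chernoff bound once, to a uniformly random set of preferences. The proof does not count the sets in the domain and takes no union bound. It also improves the leading term of the sample complexity by a factor of $m\log m$, where $m$ is the number of alternatives. The published statement omits a factor depending on $m$ from its $\log\frac1\delta$ term. The original algorithm pays this factor too, and we show that some such factor is unavoidable.

## 1 Introduction

| Possibility 1 | Possibility 2 | Comparison queries |
|---|---|---|
| at most $\varepsilon n$ outliers | at least $\varepsilon' n$ outliers | $O\big(\frac{m\log m}{(\varepsilon'-\varepsilon)^2}(k+\log\frac1\delta)\big)$ [Theorem 3.2] |
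| at most $\varepsilon n$ random outliers | random profile | $O\big(\frac1{(1-\varepsilon)^2}\log\frac1\delta\big)$ [Corollary 3.3] |
| at most $\varepsilon n$ outliers, $\varepsilon<\frac13$ | random profile | $O\big(\frac1{(1-3\varepsilon)^2}\log\frac1\delta\big)$ [Corollary 3.3] |
| no outliers | at least $n/5$ outliers | $\Omega(m\log\frac1\delta)$ for small $\delta$ [Proposition 3.4] |

*Table 1: The first row holds for every domain and every $n$. The other rows concern the single peaked domain and sufficiently large $n$.*

Many impossibility and hardness results in social choice disappear when preferences come from a restricted domain, such as the single peaked one. An actual electorate usually fits a domain only after some agents, the *outliers*, are removed. It is therefore natural to ask whether a small poll can estimate the fraction of outliers.

Dey, Nath, and Shakya [5] answered this for every domain. Suppose that $n$ agents rank $m$ alternatives, and that a profile in the domain has at most $k$ distinct preferences. Their most general result on outlier preferences [5, Theorem 3.8] distinguishes at most $\varepsilon n$ outliers from at least $\varepsilon'n$ outliers, with error probability $\delta$. Their algorithm samples $O\big((km\log m+\log\frac1\delta)/(\varepsilon'-\varepsilon)^2\big)$ agents and learns each of their preferences by sorting. The number of comparison queries is thus

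$$O\left(\frac{km^2\log^2m+m\log m\,\log\frac1\delta}{(\varepsilon'-\varepsilon)^2}\right).\tag{1}$$

The statement printed in [5] has $\log\frac1\delta$ in place of $m\log m\log\frac1\delta$.

### 1.1 Our Contribution

(i) We give a short proof of (1), with $km^2\log^2m$ improved to $km\log m$ (Lemma 3.1 and Theorem 3.2). It rests on one observation: a sample that misjudges some set of at most $k$ preferences by $\Delta$ must misjudge a $2^{-k}$ fraction of *all* sets of preferences by $\Delta/2$.

(ii) The same lemma gives the testers of [5] that distinguish profiles with outlier preferences from random profiles (Corollary 3.3). In [5] these have a separate analysis.

(iii) We show that the printed bound is false if its constant is independent of $m$ (Proposition 3.4). Theorem 3.2 does imply the printed bound when $m$ is fixed, when $\log\frac1\delta\le km\log m$, or when agents are counted instead of queries.

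The proof in (i) uses neither (ii) nor (iii).

### 1.2 Related Work

Erdélyi et al. [7] and Bredereck et al. [2] study the complexity of finding the fewest outliers when the whole profile is known. Elkind et al. [6] survey restricted domains.

The proof of Dey et al. is in the long version contained in the arXiv source of [5]. It bounds one tail through an optimal set of outliers, and the other by a union bound over the sets in the domain. That argument can be streamlined to a single union bound over at most $(m!)^k$ sets, but the count still costs a factor of $m\log m$.

Heavier tools are known to remove this factor. Sets of size at most $k$ form a class of VC dimension at most $k$. Hence the sample size given by Lemma 3.1 follows, up to constants, from Talagrand [11] or Li et al. [10]. Csikós and Mustafa [4] give an accessible proof of the latter result, which still uses chaining. Alternatively, one can bound the expected deviation by a variance computation and Cauchy–Schwarz, and then apply McDiarmid's inequality. Berend and Kontorovich [1] do this for total variation distance; see also Canonne [3].

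What we contribute is therefore the proof of Lemma 3.1, which needs neither the count nor these tools. We know of no earlier appearance of it, although its ingredients are classical. Pairing subsets to show that a random subsum detects a discrepancy is the idea behind Freivalds' test [8]. Estimating one probability by conditioning in two orders is familiar from the symmetrization of Vapnik and Chervonenkis [12].

## 2 Preliminaries and Problem Formulation

We use the model of [5]. Let $\mathcal A$ be a set of $m\ge2$ alternatives. A *preference* is an element of $\mathcal L(\mathcal A)$, the set of linear orders on $\mathcal A$. A *profile* assigns a preference to each of $n$ agents. A *domain* $\mathcal D$ is a family of sets of preferences, and a profile belongs to $\mathcal D$ if one member of $\mathcal D$ contains all its preferences. Throughout, $0<\delta<\frac12$.

Call $B\subseteq\mathcal L(\mathcal A)$ *admissible* if it is empty or contained in a member of $\mathcal D$. For a distribution $p$ on $\mathcal L(\mathcal A)$, put

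$$d(p)=1-\max_{B\text{ admissible}}p(B).$$

The *distribution of a profile* gives each set $S$ the fraction of agents whose preference lies in $S$. For this distribution $p$, the least number of agents whose deletion puts the profile in $\mathcal D$ is $d(p)\,n$.

> **Problem 1** (Arbitrary Outliers vs Arbitrary Profile Test). Let $0\le\varepsilon<\varepsilon'\le1$, and let $p$ be the distribution of the input profile. With probability at least $1-\delta$, output 1 if $d(p)\le\varepsilon$ and output 0 if $d(p)\ge\varepsilon'$.

> **Problem 2** (Arbitrary or Random Outliers vs Random Profile Test). A profile of the first kind consists of a fixed profile in $\mathcal D$ and at most $\varepsilon n$ further preferences. These are arbitrary in one version of the problem, and independent and uniform in the other. A profile of the second kind has $n$ independent uniform preferences. Output 1 on the first kind and 0 on the second, with probability at least $1-\delta$ over the profile and the algorithm.

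### 2.1 Content and Residue of a Domain

Let $k=k(m)$ be the largest size of an admissible set over $m$ alternatives. The *content* of $\mathcal D$ is $\mathrm{con}(m)=k(m)/m!$, and its *residue* is $\mathrm{res}(m)=1-\mathrm{con}(m)$. We have $k=2^{m-1}$ for the single peaked domain and $k=\binom m2+1$ for the single crossing domain (see [5]).

The domains in [5] are *neutral* and *normal*, meaning closed under renaming and under deleting alternatives. We assume this only in Section 3.2.

### 2.2 Sampling Model and Sample Complexity

A tester draws agents independently and uniformly. It may ask a drawn agent which of two alternatives she prefers, and its *sample complexity* is the maximum number of such queries it makes. Merge sort learns an agent's order on $r$ alternatives with $O(r\log r)$ queries.

### 2.3 Chernoff Bound

**Theorem 2.1** (Hoeffding [9]). *If $Y$ is the average of $\ell$ independent $\{0,1\}$-valued random variables and $t>0$, then $\Pr[\,|Y-\mathbb EY|\ge t\,]\le2e^{-2\ell t^2}$.*

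## 3 Results

### 3.1 Arbitrary Outliers vs Arbitrary Profile

We first show that a sample estimates all small sets at once, however large the ground set is.

**Lemma 3.1.** *Consider a sample of $\ell$ independent random elements of a finite set $\Omega$. For $S\subseteq\Omega$, let $q(S)$ be the fraction of them in $S$, and let $p(S)=\mathbb E\,q(S)$. Given $k$ and $\Delta>0$, call the sample bad if $|q(B)-p(B)|\ge\Delta$ for some $B\subseteq\Omega$ with $|B|\le k$. Then*

$$\Pr[\text{bad}]\le2^{k+1}e^{-\ell\Delta^2/2}.$$

*Proof.* Write $\mu=q-p$, and let $S$ be a uniformly random subset of $\Omega$, independent of the sample. Fix a bad sample and a set $B$ witnessing it, and condition on $T=S\setminus B$. Since $\mu(T\cup B)-\mu(T)=\mu(B)$, one of $T$ and $T\cup B$ has $|\mu|\ge\Delta/2$. The set $S$ equals that one with probability $2^{-|B|}\ge2^{-k}$. Hence

$$2^{-k}\Pr[\text{bad}]\;\le\;\Pr\big[\,|\mu(S)|\ge\Delta/2\,\big]\;\le\;2e^{-\ell\Delta^2/2},$$

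where the second inequality is Theorem 2.1 conditioned on $S$. ∎

The tester is that of [5], run on a smaller sample.

> **Algorithm 1**
>
> **Input:** Sampling access to a profile.
>
> 1. Draw $\ell=\Big\lceil\frac{8}{(\varepsilon'-\varepsilon)^2}\ln\frac{2^{k+1}}{\delta}\Big\rceil$ agents and learn their preferences by sorting.
> 2. Let $q$ be the distribution of the sampled profile.
> 3. Output 1 if $d(q)\le(\varepsilon+\varepsilon')/2$, and 0 otherwise.

**Theorem 3.2.** *For every domain and all $0\le\varepsilon<\varepsilon'\le1$, Algorithm 1 solves Problem 1 with sample complexity*

$$O\left(\frac{m\log m}{(\varepsilon'-\varepsilon)^2}\Big(\mathrm{con}(m)\,m!+\log\frac1\delta\Big)\right),$$

*where the implied constant is absolute.*

*Proof.* Let $p$ be the distribution of the input, and put $\Delta=(\varepsilon'-\varepsilon)/2$. Admissible sets have at most $k$ elements. So by Lemma 3.1, with probability at least $1-\delta$, every admissible $B$ has $|q(B)-p(B)|<\Delta$. In that event $|d(q)-d(p)|<\Delta$, and the output is correct. Sorting takes $O(\ell m\log m)$ queries in total. ∎

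This completes the proof of the main theorem. For the single peaked and single crossing domains, the leading terms $2^mm^2\log^2m$ and $m^4\log^2m$ of [5, Corollary 3.9] become $2^mm\log m$ and $m^3\log m$.

### 3.2 Outliers vs Random Profile

Against a random profile, it is enough to fix a few alternatives and measure the weight of the most frequent orders on them.

**Corollary 3.3.** *Let $\mathcal D$ be neutral and normal, let $r\le m$, and put $\rho=\mathrm{res}(r)$. Set $\alpha=\varepsilon$ for arbitrary outliers and $\alpha=\varepsilon\rho$ for random outliers. Suppose that $\alpha<\rho$ and*

$$n\ge\ell:=\Big\lceil\frac{32}{(\rho-\alpha)^2}\ln\frac{2^{k(r)+2}}{\delta}\Big\rceil.$$

*Then Problem 2 has a tester with sample complexity $O(\ell r\log r)$.*

*Proof.* Restrict all preferences to $r$ fixed alternatives, and define $f(p)=1-\max_{|B|=k(r)}p(B)$. Let $p$ be the distribution of the restricted profile, $\bar p$ its expectation, and $q$ the distribution of $\ell$ sampled preferences. Output 1 exactly when $f(q)\le(\alpha+\rho)/2$.

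Apply Lemma 3.1 with $\Delta=(\rho-\alpha)/4$, first to the $n$ independent (possibly deterministic) preferences of the profile, and then to the sample given the profile. Each application fails with probability at most $\delta/2$. If neither fails, then $|f(q)-f(\bar p)|<(\rho-\alpha)/2$. The output is then correct in both cases:

- **Case I: the profile is of the first kind.** By normality, some set $B$ of exactly $k(r)$ orders contains the restricted preferences of all non-outliers. A random outlier misses $B$ with probability $\rho$. In either version, $f(\bar p)\le1-\bar p(B)\le\alpha$.
- **Case II: the profile is random.** Here $\bar p$ is uniform, so $f(\bar p)=\rho$. ∎

For the single peaked domain, $r=3$ gives $\rho=\frac13$. This yields the middle rows of Table 1, which are the bounds of [5, Theorems 3.1 and 3.4]. Those statements leave a lower bound on $n$ implicit. One is needed: for $n=1$, a random profile is always single peaked.

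### 3.3 Dependence on the Error Probability

We now show that the coefficient of $\log\frac1\delta$ has to grow with $m$. The idea is to hide one adjacent swap in each outlier.

**Proposition 3.4.** *Let $m\ge3$, and let $n$ be even and sufficiently large in terms of $\delta$. Every tester for Problem 1 on the single peaked domain with $\varepsilon=0$ and $\varepsilon'=\frac15$ has sample complexity at least $(m-2)\log_2\frac1{4\delta}$.*

*Proof.* Put $h=m-2$. Let $\sigma$ be the order $1\succ2\succ\dots\succ m$ and $\bar\sigma$ its reverse. For $2\le j\le m-1$, let $\sigma_j$ be $\sigma$ with $j$ and $j+1$ swapped. The profile $\mathcal P$ with $n/2$ copies each of $\sigma$ and $\bar\sigma$ is single peaked. To obtain a random profile $\mathcal Q$, let each agent holding $\sigma$ independently keep it with probability $\frac12$, and otherwise switch to a uniformly chosen $\sigma_j$.

Among $\{1,j,j+1\}$, the orders $\sigma,\bar\sigma,\sigma_j$ rank three different alternatives last. In a single peaked profile, the middle one of three alternatives on the axis is never last among them. So a single peaked subprofile of $\mathcal Q$ omits all copies of $\sigma$, or all copies of $\bar\sigma$, or all agents who switched. For large $n$, with probability at least $1-\delta$, each of these groups has at least $n/5$ agents. The tester therefore outputs 1 on $\mathcal Q$ with probability at most $2\delta$.

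Let $N$ be the sample complexity. Fix coins and agent draws for which the tester outputs 1 on $\mathcal P$. For each agent $v$ holding $\sigma$, let $t_v\le h$ count the distinct pairs $\{j,j+1\}$, $2\le j\le m-1$, that $v$ compares in this run. The run on $\mathcal Q$ is identical unless some agent has swapped one of her queried pairs. It is thus identical with probability

$$\prod_v\Big(1-\frac{t_v}{2h}\Big)\ge\prod_v2^{-t_v/h}\ge2^{-N/h},$$

because $1-x/2\ge2^{-x}$ on $[0,1]$. Averaging over coins and draws gives $(1-\delta)2^{-N/h}\le2\delta$. Since $\delta<\frac12$, we get $N\ge h\log_2\frac1{4\delta}$. ∎

For these parameters, the printed bound of [5, Theorem 3.8] would give $N\le C(km^2\log^2m+\log_2\frac1\delta)$. If $C$ were independent of $m$, fixing $m>C+2$ and letting $\delta\to0$ would contradict the proposition.

## 4 Discussion

The proof of Theorem 3.2 uses only one fact about the domain, that its admissible sets have at most $k$ elements. Additional structure can give more. For example, the single peaked domain has at most $m!$ maximal admissible sets, one for each axis, so a union bound shows that $O\big((m\log m+\log\frac1\delta)/(\varepsilon'-\varepsilon)^2\big)$ agents suffice for it.

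For a constant gap, our bounds place the worst-case coefficient of $\log\frac1\delta$ between order $m$ and order $m\log m$, and we leave its exact order open. We have not revisited the separate results of [5] in which alternatives are deleted.
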